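\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage[margin=0.75in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Sone}{S_{\rightarrow}}
\newcommand{\Stwo}{S_{\leftrightarrow}}
\newcommand{\Idown}{I_{\downarrow}}

\begin{document}
\title{Unique Information and the Two-Way Secret Key Rate:\\ Sharp Exponents when Eve Has No Information Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{unique information} $UI(S;Y\backslash Z)$ was conjectured to be a lower bound on the \emph{two-way secret key rate}. We determine how much of this conjecture holds when $S$ has a fixed finite alphabet and $I(S;Y)\ge I(S;Z)$. Under these assumptions, as $UI\to0$, the key rate is at least $UI^{3/2+o(1)}$. It is at least $UI^{4/3+o(1)}$ for binary $S$, and it equals $UI^{1+o(1)}$ on minimum synergy distributions. It is also at least the square of the intrinsic information, up to constant and logarithmic factors. The exponent $4/3$ is optimal for binary $S$, and the exponents $3/2$ and $2$ are optimal for every larger alphabet. If $I(S;Y)<I(S;Z)$, the key rate can vanish even on a minimum synergy distribution with $UI>0$.
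\end{abstract}

\tableofcontents

\section{Introduction}

In the \emph{source model} for secret key agreement~\cite{maurer,AC}, a distribution $P$ of three finite random variables $(S,Y,Z)$ is sampled $n$ times independently. Alice receives $S^n$, Bob receives $Y^n$, and the eavesdropper Eve receives $Z^n$. Alice and Bob may use private randomness, and they take turns sending messages that Eve can read but not alter. From the transcript $C$ and their own data they compute keys $K$ and $K'$ in a set $\mathcal K$.

\begin{definition}\label{def:rate}
The \emph{two-way secret key rate} $\Stwo=\Stwo(S;Y|Z)$ is the supremum of all $R$ such that, for every $\epsilon>0$ and all large $n$, some protocol satisfies
\[
\Pr[K\ne K']\le\epsilon,\qquad H(K)\ge\log|\mathcal K|-n\epsilon,\qquad I(K;C,Z^n)\le n\epsilon,\qquad H(K)\ge n(R-\epsilon).
\]
The \emph{one-way rate} $\Sone(S;Y|Z)$ is obtained by allowing only one message, sent by Alice.
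\end{definition}

No general formula for $\Stwo$ is known. The classical upper bound is the \emph{intrinsic information} $\Idown=\inf_{P_{J|Z}}I(S;Y|J)$ of Maurer and Wolf~\cite{MW}, later improved in~\cite{RW,GA}. Pauwels, Gisin and Renner~\cite{PGR} recently showed that $\Stwo=0<\Idown$ is possible. There are multi-letter criteria for $\Stwo>0$~\cite{OW,GGK}, but they do not compare the size of the rate with these upper bounds.

The \emph{unique information} of Bertschinger et al.~\cite{BROJA} is
\[
UI=UI(S;Y\backslash Z)=\min_{Q\in\Delta_P}I_Q(S;Y|Z),
\]
where $\Delta_P$ consists of the distributions that agree with $P$ on the pairs $(S,Y)$ and $(S,Z)$. It vanishes exactly when $Z$ dominates $Y$ in the Blackwell order. If $P$ itself attains the minimum, it is called a \emph{minimum synergy distribution}. Rauh, Banerjee, Olbrich and Jost~\cite{BOJR,RBOJ} proved that $\Sone\le UI\le\Idown$, and they conjectured that
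\begin{equation}\label{eq:conj}
UI(S;Y\backslash Z)\le\Stwo(S;Y|Z).
\end{equation}
This would turn the value of a convex program into a guaranteed key rate. It would also give $\Stwo=UI$ on minimum synergy distributions, and hence an operational meaning for $UI$. For Gaussian sources, $UI$ equals the one-way rate~\cite{SGP}.

In this paper, we show that for finite sources \eqref{eq:conj} needs two corrections, and that it then becomes true. The first correction is \emph{Eve's advantage}
\[
\Gamma=[I(S;Z)-I(S;Y)]_+ .
\]
The second is an exponent, which we determine. Throughout, logarithms are natural, and $a\lesssim b$ means $a\le c\,b$ for a constant $c$ that depends only on the size $d$ of Alice's alphabet $\Scal$. The constants do not depend on the alphabets of $Y$ and $Z$, or on how small the probabilities are.

\begin{theorem}\label{thm:main}
Let $|\Scal|=d$. Suppose that $\Stwo+\Gamma\le\kappa$ with $0<\kappa\le\frac12$, and put $L=\log(1/\kappa)$.
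\begin{enumerate}[label=(\alph*)]
\item If $P$ is a minimum synergy distribution, then $\Stwo\le UI\lesssim\kappa L^3$.
\item For every $P$, $UI\lesssim\kappa^{2/3}L^3$. If $d=2$, then $UI\lesssim\kappa^{3/4}L^3$.
\item For every $P$, $\Idown\lesssim\kappa^{1/2}L$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
There is a constant $c>0$ such that each of the following holds, for arbitrarily small $\kappa>0$, for some source with $\Gamma=0$ and $\Stwo\le\kappa$:
\begin{enumerate}[label=(\roman*)]
\item $|\Scal|=2$ and $UI\ge c\,\kappa^{3/4}$;
\item $|\Scal|=3$ and $UI\ge c\,\kappa^{2/3}$;
\item $|\Scal|=3$ and $\Idown\ge c\,\kappa^{1/2}$.
\end{enumerate}
\end{theorem}

For fixed $d$ and $I(S;Y)\ge I(S;Z)$, the two theorems give the following picture as $UI$ or $\Idown$ tends to zero.
\begin{center}
\begin{tabular}{lll}
\toprule
Sources & Lower bound on $\Stwo$ & Exponent optimal for\\
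\midrule
minimum synergy & $UI^{1+o(1)}$ & $d\ge2$\\
binary $S$ & $UI^{4/3+o(1)}$ & $d=2$\\
all & $UI^{3/2+o(1)}$ & $d\ge3$\\
all & $\Idown^{2+o(1)}$ & $d\ge3$\\
\bottomrule
\end{tabular}
\end{center}
Since $UI(S;Y\backslash Z)-UI(S;Z\backslash Y)=I(S;Y)-I(S;Z)$, the hypothesis says that Bob holds the variable with the larger unique information. For every triple, it therefore holds for at least one of the two ways of assigning $Y$ and $Z$ to Bob and Eve. On this class, the first row is the operational meaning sought in~\cite{RBOJ}, up to constant and logarithmic factors. The last row shows that $\Idown$, and every better upper bound, determines the key rate up to a power.

We also show that $\Gamma$ cannot be dropped from Theorem~\ref{thm:main}, even in part~(a), and that no such power law holds for one-way communication.

Theorem~\ref{thm:main} rests on the fact that, when $\Gamma$ is small enough, any disagreement between Bob's and Eve's posteriors yields a key, whichever of them is closer to the truth. The protocol is the interactive reconciliation scheme of Hayashi, Tyagi and Watanabe~\cite{HTW}, who used it for general sources and second-order asymptotics. We run it on blocks short enough that fluctuations outweigh the mean, and this produces a first-order rate. Theorem~\ref{thm:sharp} needs an upper bound on $\Stwo$ that can lie far below $UI$. We obtain one by letting Eve use Bob's decoder.

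\section{The Unique Information and its Dual Forms}

We discard symbols of probability zero and assume $d\ge2$. The posteriors of $S$ are denoted by
\[
p_y=P_{S|Y=y},\qquad p_z=P_{S|Z=z},\qquad p_{yz}=P_{S|Y=y,Z=z}.
\]
Let $\rho(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance. The \emph{disagreement} between Bob and Eve is
\[
D=\E\,\rho(p_Y,p_Z)^2 .
\]

\subsection{Minimum synergy distributions}

Call a pair of nonnegative functions $\alpha(s,y)$, $\beta(s,z)$ \emph{feasible} if $\sum_s\alpha(s,y)\beta(s,z)\le1$ for all $y,z$. The next lemma is the Lagrange dual of the definition of $UI$; see~\cite{MTV}. We include a proof because zero probabilities matter below.

\begin{lemma}\label{lem:dual}
Every feasible pair satisfies
\begin{equation}\label{eq:dual}
UI\ge H(S|Z)+\E\log\alpha(S,Y)+\E\log\beta(S,Z).
\end{equation}
For every minimizer $Q\in\Delta_P$, there is a feasible pair with $Q(s|y,z)=\alpha(s,y)\beta(s,z)$ whenever $Q(y,z)>0$. This pair attains equality in~\eqref{eq:dual}.
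\end{lemma}

\begin{proof}
For $Q\in\Delta_P$, Gibbs' inequality gives $H_Q(S|YZ)\le-\E\log\alpha(S,Y)-\E\log\beta(S,Z)$. The right side depends only on the two fixed marginals, which proves~\eqref{eq:dual}.

Let $\Omega$ be the set of triples with $P(s,y)P(s,z)>0$. Extend $H_Q(S|YZ)$ to a concave, positively homogeneous function $f$ on $[0,\infty)^\Omega$. The coupling that makes $Y$ and $Z$ independent given $S$ lies in $\Delta_P$ and is positive on $\Omega$. Hence the marginal constraints have finite Lagrange multipliers~\cite[Theorem~28.2]{Rock}. Write them as $\log\alpha(s,y)$ and $\log\beta(s,z)$, and set $\alpha=0$ or $\beta=0$ on pairs of probability zero. The given minimizer then maximizes, over the whole orthant, the function
\[
f(Q)+\sum_{\Omega}Q\log(\alpha\beta)
=\sum_{y,z}Q(y,z)\Big[\log n_{yz}-\KL\big(Q(\cdot|y,z)\,\big\|\,\alpha(\cdot,y)\beta(\cdot,z)/n_{yz}\big)\Big],
\]
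where $n_{yz}=\sum_s\alpha(s,y)\beta(s,z)$. By homogeneity the maximum is zero. So $n_{yz}\le1$ for all $y,z$, and both terms in the bracket vanish when $Q(y,z)>0$.
\end{proof}

On a minimum synergy distribution, Bob cannot tell Eve much unless their posteriors already differ.

\begin{lemma}\label{lem:minsyn}
If $P$ is a minimum synergy distribution, then $\rho(p_{yz},p_z)\le2\rho(p_y,p_z)$ whenever $P(y,z)>0$.
\end{lemma}

\begin{proof}
Take $\alpha,\beta$ from Lemma~\ref{lem:dual} and fix $y,z$. Put $\bar\alpha(s)=\E[\alpha(s,Y)|Z=z]$, $\bar\beta(s)=\E[\beta(s,Z)|Y=y]$ and $q=\bar\alpha\bar\beta$. Feasibility gives $\sum_sq(s)\le1$. Moreover $p_y=\alpha(\cdot,y)\bar\beta$ and $p_z=\bar\alpha\beta(\cdot,z)$, so $p_yp_z=p_{yz}\,q$ coordinatewise. Therefore
\[
\|\sqrt{p_{yz}}-\sqrt q\|^2\le2-2\sum_s\sqrt{p_y(s)p_z(s)}=\rho(p_y,p_z)^2 .
\]
In each coordinate, the vector $g=(p_yp_z)^{1/4}=(p_{yz}\,q)^{1/4}$ lies between $\sqrt{p_{yz}}$ and $\sqrt q$, and also between $\sqrt{p_y}$ and $\sqrt{p_z}$. Thus $g$ is within distance $\rho(p_y,p_z)$ of both $\sqrt{p_{yz}}$ and $\sqrt{p_z}$.
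\end{proof}

\subsection{The unique information as a difference of values}

Let $\Fcal$ be the set of continuous functions $\Phi$ on $[0,\infty)^\Scal$ such that both $\Phi(u)$ and $\sum_su_s\log u_s-\Phi(u)$ are convex.

\begin{proposition}\label{prop:value}
$UI(S;Y\backslash Z)=\max_{\Phi\in\Fcal}\ \big(\E\Phi(p_Y)-\E\Phi(p_Z)\big)$.
\end{proposition}

The optimal $\Phi$ constructed below is the growth rate of a log-optimal portfolio, and the first half of the proof is a form of the bound of Barron and Cover~\cite{BC} on the financial value of information. An analogous duality, with variance in place of entropy, is due to Bo{\l}botowski and Bouchitt\'e~\cite{BB}.

\begin{proof}
Let $\Phi\in\Fcal$ and $Q\in\Delta_P$. Applying Jensen's inequality to each of the two convex functions gives
\[
\E\Phi(p_Y)-\E\Phi(p_Z)\le\E_Q\Phi(Q_{S|YZ})-\E\Phi(p_Z)\le I_Q(S;Y|Z).
\]
For the converse, take an optimal pair $\alpha,\beta$. Write $(\alpha b)_s=\sum_y\alpha(s,y)b_y$ and $|u|=\sum_s u_s$, and define
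\[
\Phi(u)=\sup_{b\ge0,\ |b|=1}\ \sum_su_s\log(\alpha b)_s .
\]
It suffices to take $b$ strictly positive, so $\Phi$ is a finite supremum of linear functions. It is therefore convex, and continuous on the orthant~\cite[Theorem~10.2]{Rock}. Also
\[
\sum_su_s\log u_s-\Phi(u)=|u|\log|u|+\inf_{b\ge0,\ |b|=|u|}\ \sum_su_s\log\frac{u_s}{(\alpha b)_s},
\]
which is convex by the joint convexity of relative entropy. So $\Phi\in\Fcal$.

Taking $b$ to be the point mass at $y$ shows that $\E\Phi(p_Y)\ge\E\log\alpha(S,Y)$. Since $\sum_s(\alpha b)_s\beta(s,z)\le1$, Gibbs' inequality gives $\E\Phi(p_Z)\le-H(S|Z)-\E\log\beta(S,Z)$. Equality in~\eqref{eq:dual} completes the proof.
\end{proof}

We will need a smooth approximation of $\Phi$ that is uniform up to the boundary of the simplex. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:smooth}
Let $\Phi\in\Fcal$, $0<h\le1$ and $\Lambda=1+\log(1/h)$. Write $x_s=\sqrt{p_s+4h^2}$ for $p\in[0,1]^\Scal$. There is a smooth function $\Psi$ on $[0,1]^\Scal$ with
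\begin{equation}\label{eq:lip}
|(\Phi-\Psi)(p)-(\Phi-\Psi)(p')|\lesssim\Lambda h\,\rho(p,p'),
\end{equation}
whose second derivatives $\Psi_{st}=\partial^2\Psi/\partial p_s\partial p_t$ satisfy
\begin{equation}\label{eq:hess}
|\Psi_{st}|\lesssim\frac{\Lambda}{x_sx_t},\qquad \|\nabla_x\Psi_{st}\|\lesssim\frac{\Lambda}{h\,x_sx_t}.
\end{equation}
\end{lemma}

\section{Bounds on Secret Key Rates}

\subsection{Known properties of the key rates}

We use the following facts.
\begin{enumerate}[label=\textbf{P.\arabic*}]
\item\label{P:AC} (\emph{One-way rate}~\cite{AC}). $\Sone(S;Y|Z)$ is the maximum of $I(U;Y|V)-I(U;Z|V)$ over Markov chains $UV$--$S$--$YZ$. Moreover $H(S|Z)-H(S|Y)\le\Sone\le\Stwo\le I(S;Y|Z)$.
\item\label{P:block} (\emph{Preprocessing}). If local operations and public discussion turn $N$ samples into one sample of a new source, in which Eve also holds the transcript, then the two-way rate of the new source is at most $N\Stwo$. This follows from Definition~\ref{def:rate}.
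\item\label{P:GA} (\emph{Changing the eavesdropper}~\cite[Theorem~4]{GA}). For any $(S,Y,Z,Z')$,
\[
\Stwo(S;Y|Z)\le\Stwo(S;Y|Z')+\Sone(SY;Z'|Z).
\]
\end{enumerate}

\subsection{A lower bound on the two-way rate from fluctuations}

Suppose that Alice sends hash bits of a block until Bob says that he can decode it. The number of bits sent is close to Bob's surprise at the block. If Eve's surprise is larger, the excess remains secret. If it is smaller, Eve decodes early, and her lead is not carried over to the next block. Only the positive part of the difference counts. The next proposition is a variable-length form of~\cite[Theorem~5]{HTW}; see~\cite{LA} for variable-length keys without side information at Eve.

\begin{proposition}\label{prop:stop}
Let $\iota_1,\iota_2,\dots$ be independent copies of $\iota=\log\big(p_Y(S)/p_Z(S)\big)$. For every $N\ge1$, with $M=\lceil N\log_2d\rceil+1$,
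\[
N\,\Stwo\ \ge\ \E\,[\iota_1+\dots+\iota_N]_+-2\log(8M).
\]
\end{proposition}

\begin{proof}
Bob assigns to each sequence $s^N$ the level
\[
j(s^N)=\Big\lceil-\log_2\tfrac12\big(P(s^N|Y^N)+d^{-N}\big)\Big\rceil\in\{1,\dots,M\}.
\]
Then $\sum_{s^N}2^{-j(s^N)}\le1$. Let $t=\lceil\log_2M\rceil$. Alice announces a uniformly random function $g:\Scal^N\to\{0,1\}^{M+t}$ and sends the bits of $g(S^N)$ one by one. Bob stops her after $j^*+t$ bits, where $j^*$ is the least $j$ such that the hash of some sequence of level $j$ agrees with the first $j+t$ bits. He takes such a sequence as his estimate. Let $C$ consist of $j^*$ and the bits sent.

By the union bound, Bob errs with probability at most $\sum_{s^N}2^{-j(s^N)-t}\le1/M$. Fano's inequality gives
\begin{equation}\label{eq:bob}
H(S^N|Y^N,g,C)\le\log2+(N\log d)/M\le2\log2 .
\end{equation}

For Eve, consider the probability distribution $q(C)=2^{-j^*-t}/M$ on transcripts. Since $j^*\le j(S^N)$,
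\[
-\log q(C)\le-\log P(S^N|Y^N)+2\log M+3\log2 .
\]
By Bayes' rule, $P(S^N|Z^N,g,C)\le\min\{1,\,P(S^N|Z^N)/P(C|Z^N,g)\}$. Hence
\[
-\log P(S^N|Z^N,g,C)\ge\Big[\log\frac{q(C)}{P(S^N|Z^N)}\Big]_+-\log\Big(1+\frac{q(C)}{P(C|Z^N,g)}\Big).
\]
By Jensen's inequality, the last logarithm has expectation at most $\log2$. It follows that
\begin{equation}\label{eq:eve}
H(S^N|Z^N,g,C)\ge\E\,[\iota_1+\dots+\iota_N]_+-2\log M-4\log2 .
\end{equation}
Subtract~\eqref{eq:bob} from~\eqref{eq:eve} and use~\ref{P:AC} and~\ref{P:block}.
\end{proof}

In the remaining lemmas of this subsection, we assume $\Stwo+\Gamma\le\kappa\le\frac12$ and put $L=\log(1/\kappa)$, as in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:moment}
Let $UV$--$S$--$YZ$ be a Markov chain with $U$ binary, and let $\iota=\log\big(P(U|Y,V)/P(U|Z,V)\big)$. Then $|\E\iota|\le2\kappa$. If $|\iota|\lesssim L$ almost surely, then $\E\iota^2\lesssim\kappa L$.
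\end{lemma}

\begin{proof}
By the chain rule, $I(S;Y)-I(S;Z)$ is the sum of the three terms
\[
I(V;Y)-I(V;Z),\qquad \E\iota=I(U;Y|V)-I(U;Z|V),\qquad I(S;Y|UV)-I(S;Z|UV).
\]
Each is at most $\Stwo$ by~\ref{P:AC}, and their sum is at least $-\Gamma$. So $-2\kappa\le\E\iota\le\kappa$.

By~\ref{P:block}, the source $(U,YV,ZV)$ has two-way rate at most $\kappa$. Apply Proposition~\ref{prop:stop} to it with $N=\lceil L/\kappa\rceil$. The centered sum $X=\sum_{i\le N}(\iota_i-\E\iota)$ then satisfies
\[
\tfrac12\E|X|=\E[X]_+\le3N\kappa+2\log(8N+8)\lesssim L .
\]
Let $v=\E X^2=N\operatorname{Var}\iota$. Independence and $|\iota|\lesssim L$ give $\E X^4\lesssim v^2+L^2v$. By H\"older's inequality,
\[
v^3\le(\E|X|)^2\,\E X^4\lesssim L^2v^2+L^4v .
\]
Thus $v\lesssim L^2$, so $\operatorname{Var}\iota\lesssim\kappa L$. Together with $|\E\iota|\le2\kappa$, this proves the claim.
\end{proof}

The variable $\iota$ compares the posteriors only at the realized symbol. With a suitable choice of $U$ and $V$, Alice can compare them at any symbol and at any scale of probability.

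\begin{lemma}\label{lem:agree}
$D\lesssim\kappa L^2$.
\end{lemma}

\begin{proof}
Fix $s\in\Scal$ and $0<r\le1$. Alice draws $W\in\{0,1,\bot\}$ with
\[
\Pr[W=1|S]=\tfrac12\ind\{S=s\},\qquad \Pr[W=0|S]=\tfrac r2,
\]
and puts $V=\ind\{W\ne\bot\}$. If $V=0$, she sets $U=0$. If $V=1$, she obtains $U$ by flipping $W$ with probability $\frac14$.

With $f_r(a)=a/(a+r)$, we have $\Pr[U=1|Y,V=1]=\frac14+\frac12f_r(p_Y(s))$, and likewise for $Z$. So $|\iota|\le\log3$, and $|\iota|\ge\frac12|f_r(p_Y(s))-f_r(p_Z(s))|$ when $V=1$. Since $\Pr[V=1|Y,Z]\ge r/2$, Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:scale}
r\,\E\big(f_r(p_Y(s))-f_r(p_Z(s))\big)^2\lesssim\kappa L .
\end{equation}
If $r/2<\max\{a,b\}\le r$, then
\[
r\big(f_r(a)-f_r(b)\big)^2=\frac{r^3(a-b)^2}{(a+r)^2(b+r)^2}\ge\frac{(a-b)^2}{16r}\ge\frac{(\sqrt a-\sqrt b)^2}{32}.
\]
Sum~\eqref{eq:scale} over all $s$ and over the $O(L)$ values $r=1,\frac12,\frac14,\dots$ that are at least $\kappa$. Pairs $a,b$ that are not covered by any such $r$ satisfy $(\sqrt a-\sqrt b)^2\le\max\{a,b\}<\kappa$.
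\end{proof}

Bob can also announce roughly where his posterior lies. This leaks little, because Eve's posterior is nearby, and it localizes the bound on $\E\iota$.

\begin{lemma}\label{lem:local}
Let $U$--$S$--$YZ$ be a Markov chain with $U$ binary, and let $\iota=\log\big(P(U|Y)/P(U|Z)\big)$. Let $\varphi$ be a function on the probability simplex with $|\varphi|\le1$ and $|\varphi(p)-\varphi(p')|\le\rho(p,p')$. Then
\[
\big|\E[\varphi(p_Y)\,\iota]\big|\lesssim\kappa L^2 .
\]
\end{lemma}

\begin{proof}
Put $b=\frac12+\frac14\varphi\in[\frac14,\frac34]$. Bob announces a bit $T$ that equals $1$ with probability $b(p_Y)$. Then
\[
I(U;T|Z)\le I(Y;T|Z)\le\E\,\KL\big(\mathrm{Bern}(b(p_Y))\,\big\|\,\mathrm{Bern}(b(p_Z))\big)\le\tfrac{16}3\,\E\big(b(p_Y)-b(p_Z)\big)^2\le D .
\]
Alice keeps $U$ if $T=1$ and replaces it by a constant otherwise. By~\ref{P:AC} and~\ref{P:block},
\[
\kappa\ge\E\Big[T\log\frac{P(U|Y)}{P(U|Z,T)}\Big]\ge\E[T\iota]-I(U;T|Z)\ge\tfrac12\E\iota+\tfrac14\E[\varphi(p_Y)\iota]-D .
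\]
Lemmas~\ref{lem:moment} and~\ref{lem:agree} now give the upper bound on $\E[\varphi(p_Y)\iota]$. For the lower bound, replace $\varphi$ by $-\varphi$.
\end{proof}

\subsection{Unique information based bounds on the two-way rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Here $\Stwo\le I(S;Y|Z)=UI$. Let $k(a,b)=a\log(a/b)-a+b$, so that
\[
I(S;Y|Z)=\sum_s\E\,k\big(p_{YZ}(s),p_Z(s)\big).
\]
For $u\ge0$ we have $u\log u-u+1\lesssim(1+[\log u]_+)(\sqrt u-1)^2$. Hence the events $p_Z(s)\ge\kappa$ contribute $\lesssim L\,\E\rho(p_{YZ},p_Z)^2$. By Lemmas~\ref{lem:minsyn} and~\ref{lem:agree}, this is $\lesssim\kappa L^3$.

On the event $p_Z(s)<\kappa$, we use $p_{YZ}(s)\le1$ and $\E[p_{YZ}|Z]=p_Z$ to get
\[
\E\big[k(p_{YZ}(s),p_Z(s))\,\big|\,Z\big]\le p_Z(s)\log\frac1{p_Z(s)}\lesssim\kappa L .\qedhere
\]
\end{proof}

For part~(b), we write $UI$ as a difference of values and smooth the value function at scale $h$. Near each posterior, the smoothed function agrees to second order with a linear combination of entropies of bits that Alice can generate. Lemma~\ref{lem:local} controls these combinations. The exponent comes from balancing the smoothing error against the cost of localizing.

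\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $h=\kappa^{1/6}$ if $d\ge3$ and $h=\kappa^{1/4}$ if $d=2$. Take an optimal $\Phi$ in Proposition~\ref{prop:value}, and let $\Psi$ be given by Lemma~\ref{lem:smooth}, in which $\Lambda\lesssim L$. By~\eqref{eq:lip} and Lemma~\ref{lem:agree},
\begin{equation}\label{eq:split}
UI\lesssim h\sqrt\kappa\,L^2+|\E\Psi(p_Y)-\E\Psi(p_Z)| .
\end{equation}

\emph{Step 1: scores.} Let $\delta_s$ be the point mass at $s$, and put $\sigma(p,s)=\Psi(p)+\nabla\Psi(p)\cdot(\delta_s-p)$. Then $\E\sigma(p_Y,S)=\E\Psi(p_Y)$, and likewise for $Z$. For $A\subset\Scal$, define
\begin{gather*}
t_A(p)=\frac{p(A)+h^2}{1+2h^2},\qquad w_A(p)=\sqrt{(p(A)+h^2)(p(A^c)+h^2)},\\
\sigma_A(p,s)=t_A(\delta_s)\log t_A(p)+(1-t_A(\delta_s))\log(1-t_A(p)).
\end{gather*}
Let $U_A$ be a bit drawn by Alice with $\Pr[U_A=1|S]=t_A(\delta_S)$, and let $\iota_A=\log\big(P(U_A|Y)/P(U_A|Z)\big)$. Then $|\iota_A|\lesssim L$ and
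\begin{equation}\label{eq:score}
\E[\iota_A|S,Y,Z]=\sigma_A(p_Y,S)-\sigma_A(p_Z,S).
\end{equation}

Fix $s$ and two distributions $p,p'$, and write $\rho=\rho(p,p')$. Join $p$ to $p'$ by the path $q$ for which $\sqrt q$ moves at unit speed along the shorter arc of a great circle. Its length is at most $\pi\rho/2$. Denoting derivatives along this path by dots, we have
\begin{equation}\label{eq:dots}
\dot\sigma=\nabla^2\Psi(q)[\dot q,\delta_s-q],\qquad \dot\sigma_A=\frac{\dot q(A)\,(\delta_s-q)(A)}{w_A^2}.
\end{equation}
By the Cauchy--Schwarz inequality, $|\dot q(A)|\le2\min\{q(A),q(A^c)\}^{1/2}\lesssim w_A$. With $x_A=\max_{a\in A}x_a$, we therefore have
\begin{equation}\label{eq:w}
|\dot\sigma_A|\lesssim1/w_A,\qquad|\dot w_A|\lesssim1,\qquad h\lesssim w_A\lesssim x_A .
\end{equation}

\emph{Step 2: the case $d\ge3$.} Let $A$ range over the sets of size one or two, and put
\[
M_{\{a,b\}}=\Psi_{ab},\qquad M_{\{a\}}=\Psi_{aa}-\sum_{b\ne a}\Psi_{ab},\qquad c_A=w_A^2M_A .
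\]
Then $\nabla^2\Psi[v,v']=\sum_AM_A\,v(A)v'(A)$ for all vectors $v,v'$. By~\eqref{eq:dots}, $\dot\sigma=\sum_Ac_A(q)\dot\sigma_A$. Integrating along the path gives
\begin{equation}\label{eq:expand}
\sigma(p',s)-\sigma(p,s)=\sum_Ac_A(p)\big(\sigma_A(p',s)-\sigma_A(p,s)\big)+\mathcal R,\qquad
\mathcal R=\sum_A\int\big(c_A(q)-c_A(p)\big)\dot\sigma_A .
\end{equation}
Every $x_a$ is at least $2h$, so~\eqref{eq:hess} gives $|M_A|\lesssim L/(hx_A)$ and $|\dot M_A|\lesssim L/(h^2x_A)$. With~\eqref{eq:w}, this yields
\begin{equation}\label{eq:c}
|c_A|\lesssim Lw_A/h,\qquad|\dot c_A|\lesssim Lw_A/h^2 .
\end{equation}
Fix a point $q$ of the path. By~\eqref{eq:w}, $w_A\lesssim w_A(q)+\rho\lesssim w_A(q)(1+\rho/h)$ on the whole path. Taking the better of the two bounds in~\eqref{eq:c},
\[
|c_A(q)-c_A(p)|\lesssim\frac{L}{h^2}\,w_A(q)\Big(1+\frac\rho h\Big)\min\{\rho,h\}\lesssim\frac{L}{h^2}\,w_A(q)\,\rho .
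\]
Since $|\dot\sigma_A|\lesssim1/w_A(q)$, it follows that $|\mathcal R|\lesssim L\rho^2/h^2$.

Now take $(p,p',s)=(p_Y,p_Z,S)$ in~\eqref{eq:expand}, and take expectations using~\eqref{eq:score}:
\begin{equation}\label{eq:sum}
|\E\Psi(p_Y)-\E\Psi(p_Z)|\le\sum_A\big|\E[c_A(p_Y)\iota_A]\big|+\E|\mathcal R| .
\end{equation}
By~\eqref{eq:c}, the supremum of $|c_A|$ and its Lipschitz constant with respect to $\rho$ are both $\lesssim L/h^2$. Lemmas~\ref{lem:agree} and~\ref{lem:local} show that the right side of~\eqref{eq:sum} is $\lesssim\kappa L^3/h^2$. With $h=\kappa^{1/6}$, \eqref{eq:split} becomes $UI\lesssim\kappa^{2/3}L^3$.

\emph{Step 3: the case $d=2$.} Let $\Scal=\{1,2\}$. Both $\dot q$ and $\delta_s-q$ are multiples of $(1,-1)$. So \eqref{eq:expand} and~\eqref{eq:sum} hold with the single set $A=\{1\}$ and
\[
c_A=w_A^2(\Psi_{11}-2\Psi_{12}+\Psi_{22}).
\]
Now $w_A\lesssim\min\{x_1,x_2\}$, so~\eqref{eq:hess} and~\eqref{eq:w} give the better bounds $|c_A|\lesssim L$ and $|\dot c_A|\lesssim L/h$. By~\eqref{eq:dots}, $\dot\sigma_A$ does not change sign along the path. Hence
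\[
|\mathcal R|\lesssim(L/h)\,\rho\,|\sigma_A(p',s)-\sigma_A(p,s)| .
\]
By~\eqref{eq:score} and the Cauchy--Schwarz inequality, $\E|\mathcal R|\lesssim(L/h)\sqrt{D\,\E\iota_A^2}$. Lemmas~\ref{lem:moment}--\ref{lem:local} show that the right side of~\eqref{eq:sum} is $\lesssim\kappa L^3/h$. With $h=\kappa^{1/4}$, \eqref{eq:split} becomes $UI\lesssim\kappa^{3/4}L^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Eve keeps only $J=\sqrt{p_Z}+\nu\xi$, where $\nu>0$ and $\xi$ is an independent standard Gaussian vector in $\mathbb R^\Scal$. Passing to finer and finer quantizations of $J$ shows that $\Idown\le I(S;Y|J)$. By the chain rule,
\[
I(S;Y|J)=I(S;J|Y)+\big(I(S;Y)-I(S;Z)\big)+I(S;Z|J).
\]
The middle term is at most $\kappa$. Comparing the law of $J$ with a Gaussian centered at $\sqrt{p_Y}$ gives $I(S;J|Y)\le I(Z;J|Y)\le D/(2\nu^2)$.

For the last term, put $q_s=J_s^2+\nu^2$, and let $k$ be as in part~(a). Among all functions of $J$, the conditional mean $\E[p_Z(s)|J]$ minimizes $\E\,k(p_Z(s),\cdot)$. Also $k(a,b)\le(a-b)^2/b$. Since $q_s-p_Z(s)=2\nu J_s\xi_s+\nu^2(1-\xi_s^2)$,
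\[
I(S;Z|J)\le\sum_s\E\frac{(q_s-p_Z(s))^2}{q_s}\le\nu^2\sum_s\E\big(2|\xi_s|+|1-\xi_s^2|\big)^2\le12d\nu^2 .
\]
Choose $\nu^2=\sqrt\kappa\,L$ and apply Lemma~\ref{lem:agree}.
\end{proof}

\subsection{An upper bound on the two-way rate and optimality of the exponents}

Given the transcript, Bob's belief about Alice's key depends on $Y^n$ only through the posteriors $p_{Y_i}$. Eve can evaluate the same formula on her own estimates of these posteriors. If her estimates are unbiased given $(S,Y)$, her loss is only of second order in their errors.

\begin{proposition}\label{prop:upper}
For each $z$, let $\pi_z$ be a distribution on $\Scal$, and suppose that $\pi_Z$ and $p_Y$ have the same support almost surely. Put $R(a)=\pi_Z(a)/p_Y(a)$ for $a$ in this support. Then
\[
\Stwo\le\E\Big[\max_a\log\E\big[R(a)\,\big|\,S,Y\big]+\max_a\E\big[-\log R(a)\,\big|\,S,Y\big]\Big].
\]
\end{proposition}

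\begin{proof}
Fix a protocol. Each message depends only on the sender's data and the earlier messages. This gives the usual rectangle property (see~\cite{OW,GGK}):
\[
\Pr[C=c,K=k\,|\,s^n,y^n,z^n]=f_{ck}(s^n)\,g_c(y^n)
\]
for some nonnegative functions $f_{ck}$ and $g_c$. Let $f_c=\sum_kf_{ck}$. For a distribution $\mu$ on $\Scal^n$, put
\[
G(k|c,\mu)=\frac{\sum_{a^n}\mu(a^n)f_{ck}(a^n)}{\sum_{a^n}\mu(a^n)f_c(a^n)} .
\]
With $\mu_Y=\bigotimes_ip_{Y_i}$, Bob's posterior for $K$ is $G(\cdot|C,\mu_Y)$. Eve can compute $G(\cdot|C,\mu_Z)$ with $\mu_Z=\bigotimes_i\pi_{Z_i}$.

Let $\langle\cdot\rangle_C$ and $\langle\cdot\rangle_{CK}$ denote averages over $a^n$ with weights proportional to $\mu_Yf_C$ and $\mu_Yf_{CK}$. By Gibbs' inequality,
\begin{align*}
H(K|C,Z^n)-H(K|C,Y^n)&\le\E\log\frac{G(K|C,\mu_Y)}{G(K|C,\mu_Z)}\\
&=\E\log\Big\langle\prod_iR_i(a_i)\Big\rangle_{C}-\E\log\Big\langle\prod_iR_i(a_i)\Big\rangle_{CK}.
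\end{align*}
Condition on $(S^n,Y^n,C,K)$. The weights are then fixed, and the $Z_i$ are independent with laws $P(\cdot|S_i,Y_i)$. We apply Jensen's inequality to both terms. Moving the expectation inside the logarithm bounds the first by $\sum_i\max_a\log\E[R_i(a)|S_i,Y_i]$. Moving the logarithm inside the average bounds the second, including its sign, by $\sum_i\max_a\E[-\log R_i(a)|S_i,Y_i]$.

So $H(K|C,Z^n)\le H(K|C,Y^n)+nB$, where $B$ is the claimed bound. For a protocol as in Definition~\ref{def:rate}, secrecy gives $H(K)\le H(K|C,Z^n)+n\epsilon$. Fano's inequality gives $H(K|C,Y^n)\le\log2+\epsilon(H(K)+n\epsilon)$. Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$.
\end{proof}

In the following examples, Eve sees $Y$ exactly, except that one value of $S$ can trigger a small symmetric error.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i) and (ii)]
Let $\ell>0$ be small. Let $Y$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and let
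\[
p_y(\pm)=(1-r)\frac{1\pm\ell y}2,\qquad p_y(*)=r .
\]
For~(i), take $r=0$, omit the symbol $*$, and let $s_0$ be the symbol $+$. For~(ii), take $r=\ell^2/8$ and let $s_0$ be the symbol $*$. Let $m=\Pr[S=s_0]$. We set $Z=Y$, with one exception: if $S=s_0$ and $Y=0$, then with probability $\ell^2$ the value of $Z$ is drawn uniformly from $\{-1,1\}$.

\emph{The key rate.} Let $\pi_z=P_{S|Y=z}$. Then $R\equiv1$ unless $S=s_0$ and $Y=0$. In that case $R(\pm)=1\pm\ell Z$ and $R(*)=1$. So $\E[R(a)|S,Y]=1$ always, and Proposition~\ref{prop:upper} gives
\[
\Stwo\le-\tfrac14m\ell^2\log(1-\ell^2)\lesssim m\ell^4 .
\]

\emph{Eve's advantage.} The laws of $Y$ and $Z$ given $S$ differ only at $S=s_0$. There they differ by $O(\ell^2)$ and are bounded away from zero. Thus
\[
\theta:=\E\,\KL(p_Z\|\pi_Z)\le\KL(P_{SZ}\|P_{SY})\lesssim m\ell^4 .
\]
By Jensen's inequality, $I(S;Z)-I(S;Y)=\theta+\E\log R(S)\le\theta$.

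\emph{The unique information.} For a positive function $\alpha$, put $\beta(s,z)=\pi_z(s)/\alpha(s,z)$. The pair is feasible if
\[
n_{yz}=\sum_s\pi_z(s)\frac{\alpha(s,y)}{\alpha(s,z)}\le1\quad\text{for all }y\ne z.
\]
In that case~\eqref{eq:dual} gives
\begin{equation}\label{eq:cert}
UI\ge\E\log\frac{\alpha(S,Y)}{\alpha(S,Z)}-\theta .
\end{equation}

For~(i), let $\alpha(\pm,-1)=1\mp\ell$, and let $\alpha=1$ elsewhere. Then $n_{-1,1}=1-\ell^2$, and every other $n_{yz}$ equals $1$. The event $(S,Y,Z)=(+,0,-1)$ has probability $\ell^2/8$. So~\eqref{eq:cert} gives
\[
UI\ge-\tfrac18\ell^2\log(1-\ell)-\theta\gtrsim\ell^3 .
\]

For~(ii), let $\alpha(\pm,y)=1\pm\ell y/2$, $\alpha(*,0)=1$ and $\alpha(*,\pm1)=\frac12$. Put
\[
\eta=\sum_{\pm}\frac{1\pm\ell}{2(1\pm\ell/2)}=\frac{1-\ell^2/2}{1-\ell^2/4}\le1-\frac{\ell^2}4=1-2r .
\]
Then $n_{\pm1,0}=1-r/2$, $n_{0,\pm1}=(1-r)\eta+2r$ and $n_{\mp1,\pm1}=(1-r)(2\eta-1)+r$. All of these are at most $1$. Since $\Pr[Z\ne Y]=r\ell^2/2$, \eqref{eq:cert} gives
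\[
UI\ge\tfrac1{16}\ell^4\log2-\theta\gtrsim\ell^4 .
\]

\emph{Removing the advantage.} With probability $\tau=\theta/H(S)\lesssim m\ell^4$, independently of everything else, replace $(Y,Z)$ by $(S,\bot)$, using new letters. The new source has $\Gamma=0$.

Let $\Phi$ be optimal for the old source in Proposition~\ref{prop:value}. Since $\E\Phi(\delta_S)\ge\Phi(P_S)$, the new unique information is at least $1-\tau$ times the old one.

Let $Z'$ be $Z$ with $\bot$ replaced by Bob's new letter. Proposition~\ref{prop:upper} applies to $Z'$ as before, with $R\equiv1$ on the new letters. By~\ref{P:GA}, the new two-way rate is $\lesssim m\ell^4+H(Z'|Z)=m\ell^4+\theta\lesssim m\ell^4$.

We can therefore take $\kappa$ to be a constant multiple of $\ell^4$ in~(i) and of $\ell^6$ in~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(iii)]
Let $k\ge4$ and $r=k^{-2}$. Let $Y$ be uniform on $\{1,\dots,k\}$, with
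\[
p_y(\pm)=\frac{1-r}2\Big(1\pm\frac y{2k}\Big),\qquad p_y(*)=r .
\]
If $S\ne*$, then $Z=Y$. If $S=*$, then $Z=Y\pm1$ with a fair sign, except that $Z=Y$ if the step would leave $\{1,\dots,k\}$. This step preserves the uniform distribution, so $P_{SZ}=P_{SY}$ and $\Gamma=0$.

Apply Proposition~\ref{prop:upper} with $\pi_z=P_{S|Y=z}$. Then $R\equiv1$ unless $S=*$, and always $|R(a)-1|\le1/k$. Moreover $\E[R(a)|S,Y]=1$ unless $Y\in\{1,k\}$. Hence
\[
\Stwo\lesssim r\Big(\frac1{k^2}+\frac2k\cdot\frac1k\Big)\lesssim k^{-4}.
\]

It remains to show that $I(S;Y|J)\gtrsim k^{-2}$ for every channel $P_{J|Z}$. Let $B=\ind\{S=*\}$, which is independent of $(Z,J)$. Then
\[
I(S;Y|J)=I(B;Y,J)+(1-r)\,I(S;Z|J,B=0).
\]
Let $\hat Z$ be an integer nearest to $\E[Z|J]$.

Suppose first that $\Pr[\hat Z\ne Z]\ge\frac14$. Then $\E\operatorname{Var}(Z|J)\ge\frac1{16}$. The probability $\Pr[S=+|Z,B=0]$ is affine in $Z$ with slope $1/(4k)$. By Pinsker's inequality, the second term is $\gtrsim k^{-2}$.

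Suppose instead that $\Pr[\hat Z\ne Z]<\frac14$. The event $Y=\hat Z$ has probability at least $\frac34$ given $B=0$, and at most $\frac14+\frac1k\le\frac12$ given $B=1$. Again by Pinsker's inequality,
\[
I(B;Y,J)\ge r\,\KL(P_{YJ|B=1}\|P_{YJ})\gtrsim r=k^{-2}.\qedhere
\]
\end{proof}

\subsection{The roles of Eve's advantage and of interaction}

Without the term $\Gamma$, even the qualitative form of~\eqref{eq:conj} fails. The zero rate below is certified by a less noisy comparison, as in~\cite{GGK,PGR}.

\begin{proposition}\label{prop:zero}
There is a minimum synergy distribution with binary $S$ and $Y$ for which $\Stwo=0<UI$.
\end{proposition}

\begin{proof}
Let $S,Y\in\{-1,1\}$ and $Z\in\{0,\pm1,\pm2\}$. The table lists $166\,P(s,y,z)$, and all other triples have probability zero.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $z=0$ & $z=y$ & $z=2y$\\
\midrule
$s=y$ & $2$ & $32$ & $32$\\
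$s\ne y$ & $1$ & $16$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Let $\alpha(s,y)$ be $\frac23$ if $s=y$ and $\frac13$ otherwise. Let $\beta(s,z)=1$ if $|z|\le1$, and $\beta(s,z)=\frac32\ind\{z=2s\}$ if $|z|=2$. This pair is feasible, and $P(s|y,z)=\alpha(s,y)\beta(s,z)$. By~\eqref{eq:dual}, $UI=I(S;Y|Z)$. This is positive, because $S$ and $Y$ are dependent given $Z=0$.

Let $Z_0=\operatorname{sign}Z$ and $X=\ind\{S=Y\}$. Let $B$ be a bit drawn from $X$ with $\Pr[B=1|X=1]=\frac1{64}$ and $\Pr[B=1|X=0]=\frac18$. Put $J=(1-B)Z_0$. Then $\Pr[S=s,Y=y,J=0]=3/166$ for all four pairs $(s,y)$, and $J\ne0$ determines $Y$. Hence $I(S;Y|J)=0$.

Given $Z_0=y\ne0$, the pair $(S,Y)$ is a function of $X$, and $Z$ and $J$ are the outputs of two binary channels with input $X$. Consider a binary channel with output probabilities $u_0,u_1$ and mean output probability $\bar u$. The second derivative of its mutual information in the input probability is $-(u_1-u_0)^2/(\bar u(1-\bar u))$. For $Z$ we have $(u_0,u_1)=(0,\frac12)$, and this derivative is at most $-1$. For $J$ we have $(u_0,u_1)=(\frac18,\frac1{64})$, and it is at least $-\frac{49}{63}$.

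So the mutual information of the first channel minus that of the second is concave in the input distribution. This means that the first channel is less noisy~\cite{vD}. For every Markov chain $UV$--$SY$--$ZJ$, we conclude that
\[
I(U;Z|V)=I(U;Z_0|V)+I(U;Z|Z_0,V)\ge I(U;Z_0,J|V)\ge I(U;J|V).
\]
Thus $\Sone(SY;J|Z)=0$, and~\ref{P:GA} gives $\Stwo\le I(S;Y|J)=0$.
\end{proof}

Finally, the key promised by Theorem~\ref{thm:main} cannot in general be obtained with a single message in either direction.

\begin{proposition}\label{prop:oneway}
For every $k\ge3$, there is a source with binary $S$ and $k$-valued $Y$ and $Z$ such that
\[
UI\gtrsim k^{-5},\qquad\Gamma\le2^{2-k},\qquad\Sone(S;Y|Z)\le2^{3-k},\qquad\Sone(Y;S|Z)=0 .
\]
\end{proposition}

By Theorem~\ref{thm:main}(b), these sources have $\Stwo\ge k^{-7}$ for all large $k$. The proof of Proposition~\ref{prop:oneway} is given in the appendix.

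\section{Conclusion}

For a fixed alphabet at Alice and $I(S;Y)\ge I(S;Z)$, the unique information guarantees a two-way secret key rate. The optimal exponent is $4/3$ for binary $S$ and $3/2$ otherwise. Under the same assumptions, $UI$ equals the key rate of a minimum synergy distribution up to constant and logarithmic factors, and the intrinsic information is at most quadratically loose, up to such factors.

We have not optimized the powers of the logarithm or the dependence on $d$. In particular, we do not know whether the logarithms in Theorem~\ref{thm:main}(a) can be removed. For binary $S$, the best power of $\kappa$ in Theorem~\ref{thm:main}(c) also remains open; our results place it between $1/2$ and $3/4$.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
On the open orthant, $\Phi$ is convex and locally semiconcave. So its gradient $\lambda=\nabla\Phi$ is locally Lipschitz, and $0\preceq\nabla^2\Phi(u)\preceq\operatorname{diag}(1/u_s)$ almost everywhere. In particular,
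\begin{equation}\label{eq:grad}
|\partial_t\lambda_s(u)|\le\frac1{\sqrt{u_su_t}} .
\end{equation}
By continuity, the integrated form of~\eqref{eq:grad} holds on every segment parallel to a coordinate axis.

Adding the same linear function to $\Phi$ and $\Psi$ does not affect the claim, so we may assume $\lambda(1,\dots,1)=0$. Integrate~\eqref{eq:grad} from this point, first in the coordinates $t\ne s$ and then in the coordinate $s$. This gives $|\lambda_s(u)|\lesssim1+|\log u_s|$ on $(0,16]^\Scal$.

Let $G(x)=\Phi(x^2)$, with the square taken coordinatewise. Then
\[
\partial_sG=2x_s\lambda_s(x^2),\qquad\partial_s\partial_tG=4x_sx_t\,(\partial_t\lambda_s)(x^2)+2\cdot\ind\{s=t\}\,\lambda_s(x^2).
\]
So $|\partial_sG|\lesssim\Lambda x_s$ and $\|\nabla^2G\|\lesssim\Lambda$ on $[h,4]^\Scal$. Fix a smooth probability density $\chi$ with compact support in the open unit ball, and let $G_h$ be the convolution of $G$ with $h^{-d}\chi(\cdot/h)$. On $[2h,3]^\Scal$, we have
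\begin{equation}\label{eq:moll}
|\partial_sG_h|\lesssim\Lambda x_s,\qquad|\partial_sG_h-\partial_sG|\lesssim\Lambda h,\qquad\|\nabla^2G_h\|\lesssim\Lambda,\qquad\|\nabla^3G_h\|\lesssim\Lambda/h .
\end{equation}
Define $\Psi(p)=G_h(x)$, where $x_s=\sqrt{p_s+4h^2}\in[2h,3]$. Then
\[
\frac{\partial\Psi}{\partial p_s}=\frac{\partial_sG_h}{2x_s},\qquad
\Psi_{st}=\frac{\partial_s\partial_tG_h}{4x_sx_t}-\ind\{s=t\}\frac{\partial_sG_h}{4x_s^3}.
\]
Together with~\eqref{eq:moll} and $x_s\ge2h$, this proves~\eqref{eq:hess}.

For~\eqref{eq:lip}, it suffices to bound the derivative of $\Phi-\Psi$ with respect to each $\sqrt{p_s}$ on $(0,1]^\Scal$. This derivative is
\[
2\sqrt{p_s}\,\big(\lambda_s(p)-\lambda_s(x^2)\big)+\frac{\sqrt{p_s}}{x_s}\big(\partial_sG(x)-\partial_sG_h(x)\big).
\]
The second term is $\lesssim\Lambda h$ in absolute value, by~\eqref{eq:moll}. For the first, integrate~\eqref{eq:grad} from $p$ to $x^2$, again moving the coordinate $s$ last:
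\[
\sqrt{p_s}\,|\lambda_s(p)-\lambda_s(x^2)|\le2\sum_{t\ne s}(x_t-\sqrt{p_t})+2\sqrt{p_s}\log\frac{x_s}{\sqrt{p_s}}\le2\sum_t(x_t-\sqrt{p_t})\le4dh .
\]
This proves~\eqref{eq:lip} on $(0,1]^\Scal$, and it extends to the boundary by continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oneway}]
Let $Y$ be uniform on the $k$ angles $2\pi j/k$, and let $\zeta$ be an independent fair sign. Put $Z=Y+\zeta\pi/k$ modulo $2\pi$, and draw $S\in\{-1,1\}$ with
\[
\E[S|Y,\zeta]=\tfrac12\cos\big(Y+\zeta\pi/(2k)\big).
\]
Then $S$ is uniform, $\E[S|Y]=a\cos Y$ and $\E[S|Z]=a\cos Z$, where $a=\frac12\cos(\pi/(2k))$.

Let $W$--$S$--$YZ$ be a Markov chain, and let $\theta_w=\E[S|W=w]$. With $\eta(u)=(1+u)\log(1+u)$,
\[
I(W;Y)=\sum_wP(w)\,\E\,\eta(a\theta_w\cos Y),
\]
and likewise for $Z$. The Taylor coefficients of $\eta$ have modulus at most one, and $\E\cos^jY=\E\cos^jZ$ for $j<k$. Hence
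\[
|I(W;Y)-I(W;Z)|\le2\sum_{j\ge k}2^{-j}=2^{2-k}.
\]
Taking $W=S$ bounds $\Gamma$. Taking $W=UV$ and $W=V$ in~\ref{P:AC} bounds $\Sone(S;Y|Z)$.

Since $\cos(\pi/k)\ge\frac12$, Eve can draw a sign $S'$ with $\E[S'|Z]=a\cos Z/\cos(\pi/k)$. Then $(S',Y)$ has the same law as $(S,Y)$. So $\Sone(Y;S|Z)=0$ by~\ref{P:AC} and data processing.

Finally, $\cos Z\le\cos(\pi/k)$ always. For any $Q\in\Delta_P$, Pinsker's inequality, followed by Jensen's inequality on the event $Y=0$, gives
\[
I_Q(S;Y|Z)\ge\tfrac12\E_Q\big(\E_Q[S|Y,Z]-a\cos Z\big)^2\ge\frac{a^2}{2k}\big(1-\cos(\pi/k)\big)^2\gtrsim k^{-5}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~733--742, 1993.
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography. I. Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~4, pp.~1121--1132, 1993.
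\bibitem{MW} U.~M. Maurer and S.~Wolf, ``Unconditionally secure key agreement and the intrinsic conditional information,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, pp.~499--514, 1999.
\bibitem{RW} R.~Renner and S.~Wolf, ``New bounds in secret-key agreement: The gap between formation and secrecy extraction,'' in \emph{Proc. EUROCRYPT}, 2003, pp.~562--577.
\bibitem{GA} A.~A. Gohari and V.~Anantharam, ``Information-theoretic key agreement of multiple terminals, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~8, pp.~3973--3996, 2010.
\bibitem{PGR} J.~Pauwels, N.~Gisin, and R.~Renner, ``Bipartite bound information exists,'' arXiv:2607.25838, 2026.
\bibitem{OW} A.~Orlitsky and A.~Wigderson, ``Secrecy enhancement via public discussion,'' in \emph{Proc. IEEE ISIT}, 1993.
\bibitem{GGK} A.~Gohari, O.~G\"unl\"u, and G.~Kramer, ``Coding for positive rate in the source model key agreement problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~10, pp.~6303--6323, 2020.
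\bibitem{BROJA} N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost, and N.~Ay, ``Quantifying unique information,'' \emph{Entropy}, vol.~16, no.~4, pp.~2161--2183, 2014.
\bibitem{BOJR} P.~K. Banerjee, E.~Olbrich, J.~Jost, and J.~Rauh, ``Unique informations and deficiencies,'' in \emph{Proc. 56th Allerton Conf.}, 2018, pp.~32--38.
\bibitem{RBOJ} J.~Rauh, P.~K. Banerjee, E.~Olbrich, and J.~Jost, ``Unique information and secret key decompositions,'' arXiv:1901.08007, 2019.
\bibitem{SGP} O.~Sheelo, T.~Golan, and A.~Pakman, ``Gaussian BROJA partial information decomposition in closed form,'' arXiv:2610.13464, 2026.
\bibitem{HTW} M.~Hayashi, H.~Tyagi, and S.~Watanabe, ``Secret key agreement: General capacity and second-order asymptotics,'' arXiv:1411.0735, 2014.
\bibitem{MTV} A.~Makkeh, D.~O. Theis, and R.~Vicente, ``Bivariate partial information decomposition: The optimization perspective,'' \emph{Entropy}, vol.~19, no.~10, art.~530, 2017.
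\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{BC} A.~R. Barron and T.~M. Cover, ``A bound on the financial value of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, pp.~1097--1100, 1988.
\bibitem{BB} K.~Bo{\l}botowski and G.~Bouchitt\'e, ``Kantorovich--Rubinstein duality theory for the Hessian,'' preprint, 2024.
\bibitem{LA} C.~T. Li and V.~Anantharam, ``One-shot variable-length secret key agreement approaching mutual information,'' arXiv:1809.01793, 2018.
\bibitem{vD} M.~van Dijk, ``On a special class of broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~2, pp.~712--714, 1997.
\end{thebibliography}

\end{document}
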